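\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bs}{\mathbb{B}_{\mathbb{X}^*}}
\newcommand{\Sf}{\mathbf{S}_f}
\newcommand{\Sg}{\mathbf{S}_g}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\Er}{\mathbf{Er}}
\newcommand{\Ptb}{\mathbf{Ptb}}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Stability Criteria for Error Bounds\\
of Convex Functions on Banach Spaces}
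\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Th\'era and Yao expressed the error bound moduli of a proper lower
semicontinuous convex function on a Banach space through its directional
derivatives, and characterized in the same terms the stability of local
and global error bounds. We give a short, self-contained proof of these
results. The local criterion and the necessity of the global criterion
follow from direct distance estimates, with no variational principle and
no subdifferentials, and so hold in every normed space. The rest comes
from a single penalized function. Approximately minimizing it over the
whole space gives the formulae for the moduli, and doing so over the
solution set gives a global error bound from boundary data.

\medskip\noindent
\textbf{Keywords} Error bound $\cdot$ Stability $\cdot$ Convex function
$\cdot$ Directional derivative $\cdot$ Hoffman's constant
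\end{abstract}

\section{Introduction}

Let $f:\X\to\R\cup\{+\infty\}$ be a lower semicontinuous convex function
on a Banach space, and let $\Sf:=\{x\in\X: f(x)\le0\}$. An \emph{error
bound} for $f$ is an estimate
\begin{equation}\label{eb}
c\,\dist(x,\Sf)\le\max\{f(x),0\}
\end{equation}
with $c>0$. It is \emph{global} when it is valid on $\X$, and
\emph{local} when it is valid around a given point of $\Sf$. It is
\emph{stable} when one constant $c$ serves for all small perturbations
of $f$.

Such estimates go back to Hoffman \cite{Hof} for linear systems and to
Robinson \cite{Rob} for convex systems with a Slater point. Their
description by directional derivatives and slopes was developed by Ng and
Zheng \cite{NZ} and by Az\'e and Corvellec \cite{AC02,AC04}; see also
Ioffe \cite[Theorem 7.2]{Iof} and, for recent nonconvex results, Han
\cite{Han}.

Stability was studied by Luo and Tseng \cite{LT} in 1994 for linear
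systems and by Deng \cite{Deng} in 1998 for convex ones. In 2010, Ngai,
Kruger and Th\'era \cite{NKT,KNT} gave subdifferential criteria, which
Kruger, L\'opez and Th\'era \cite{KLT} refined into radius theorems. Wei,
Th\'era and Yao obtained criteria in terms of directional derivatives,
first in Euclidean spaces \cite{WTY22}, then for continuous functions on
Banach spaces \cite{WTY23}, and finally for lower semicontinuous
functions \cite{WTY}.

The proofs in \cite{WTY23,WTY}, like that of \cite[Theorem 2.2]{KLT},
follow one pattern. For sufficiency, they quote subdifferential estimates
from \cite{KNT}. For necessity, they add a linear function to $f$, use
Ekeland's principle to find an infeasible point of small slope, and turn
this into a small modulus by a formula for the modulus.

We prove the main results of \cite{WTY}, its Theorems 3.1--3.4, under the
same numbers. No external result is needed except the Hahn--Banach
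theorem. There are two simplifications.
\begin{itemize}
\item[-] Distances to the solution set are estimated directly, from above
along a chord (Proposition \ref{local}) and from below by exhibiting a
ball of infeasible points (Lemma \ref{tilt}). This removes Ekeland's
principle from both necessity proofs. It also makes the whole local
theorem independent of completeness, of the formulae for the moduli and
of \cite{KNT}.
\item[-] The formulae for the moduli and the passage from boundary data
to a global error bound are proved by one argument, applied to
$f+\sigma\|\cdot-x\|$ with $\sigma$ slightly above $f(x)/\dist(x,\Sf)$
(Theorem \ref{th1}). The formulae alone already had short proofs
\cite{Iof,WTY}. The gain is that the same lines now yield the boundary
estimate, whose separate proof in \cite{WTY} has a gap (Remark
\ref{gap}).
\end{itemize}
Completeness is used only in this last argument, where it cannot be
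avoided.

Section 2 fixes notation and proves two classical lemmas. Section 3
contains the four theorems. Section 4 treats Hoffman's constants and
gives two examples. The first shows that the application stated as
\cite[Theorem 4.1]{WTY} is false without a further hypothesis, and the
second shows that completeness is needed.

\section{Preliminaries}

Throughout, $\X\ne\{0\}$ is a real Banach space, $\Bs$ is the closed unit
ball of its dual, and $\Gamma_0(\X)$ is the class of proper lower
semicontinuous convex functions on $\X$. We write $\inte(D)$, $\bdry(D)$
and $\dist(x,D)$ for the interior of $D$, its boundary and the distance
to it, and we put $\inf\emptyset=+\infty$. The symbol $\Lip(f-g)$ denotes
the Lipschitz constant of $f-g$ on the common domain of $f$ and $g$; it
is $+\infty$ if the domains differ.

Let $f\in\Gamma_0(\X)$ and $x\in\dom(f)$. Difference quotients of a
convex function are monotone, so
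\[
d^+f(x,h):=\lim_{t\to0^+}\frac{f(x+th)-f(x)}{t}
=\inf_{t>0}\frac{f(x+th)-f(x)}{t}.
\]
Hence the quantity that appears in all the theorems is an infimum of
slopes of chords:
\begin{equation}\label{m}
m_f(x):=\inf_{\|h\|=1}d^+f(x,h)
=\inf_{y\ne x}\frac{f(y)-f(x)}{\|y-x\|}\in[-\infty,+\infty].
\end{equation}
The quotient $f(x)/\dist(x,\Sf)$ has a similar description, which is a
form of Robinson's inequality \cite{Rob}.

\begin{lemma}\label{chord}
Let $f\in\Gamma_0(\X)$, $\Sf\ne\emptyset$ and $0<f(x)<+\infty$. Then
\[
\frac{f(x)}{\dist(x,\Sf)}
=\sup_{y\in\Sf}\frac{f(x)-f(y)}{\|x-y\|}\le-m_f(x).
\]
\end{lemma}

\begin{proof}
For $y\in\Sf$ put $\lambda:=f(x)/(f(x)-f(y))\in(0,1]$. By convexity
$x+\lambda(y-x)\in\Sf$, so $\dist(x,\Sf)\le\lambda\|x-y\|$. This gives
``$\ge$'' in the equality, and ``$\le$'' holds because $f(y)\le0$. The
last inequality follows from \eqref{m}.
\end{proof}

The second lemma is the weak form of Ekeland's principle \cite{Eke}. We
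include a proof by a standard iteration.

\begin{lemma}\label{ekeland}
Let $C\subseteq\X$ be closed, let $\varphi:C\to[0,+\infty]$ be lower
semicontinuous, and let $\eta>0$ and $\inf_C\varphi<r<+\infty$. Then
there is $v\in C$ with $\varphi(v)<r$ and
\begin{equation}\label{ek}
\varphi(v)\le\varphi(y)+\eta\|y-v\|\qquad\forall y\in C.
\end{equation}
\end{lemma}

\begin{proof}
Take $x_0\in C$ and numbers $\delta_n>0$ with
$r_0:=\varphi(x_0)+\sum_n\delta_n<r$. Choose $x_{n+1}\in C$ successively
so that
\[
\varphi(x_{n+1})+\eta\|x_{n+1}-x_n\|
\le\varphi(y)+\eta\|y-x_n\|+\delta_n\qquad\forall y\in C.
\]
Taking $y=x_n$ and summing gives
$\varphi(x_n)+\eta\sum_{k<n}\|x_{k+1}-x_k\|\le r_0$. Thus $x_n$ converges
to some $v\in C$. By lower semicontinuity $\varphi(v)\le r_0$, and the
displayed inequality gives \eqref{ek} in the limit.
\end{proof}

\section{Stability of Local and Global Error Bounds}

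For $f\in\Gamma_0(\X)$ and $\bar x\in\Sf$, the global and local
\emph{error bound moduli} are
\[
\Er(f):=\inf_{f(x)>0}\frac{f(x)}{\dist(x,\Sf)},\qquad
\Er(f,\bar x):=\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{\dist(x,\Sf)}.
\]
Points with $f(x)=+\infty$ do not affect these values, and we omit them
from all such infima and lower limits.

Parts (i) and (ii) of the first theorem form \cite[Theorem 3.1]{WTY}.
Part (iii) is the boundary estimate on which the global results rest. For
its subdifferential counterpart see \cite[Theorem 22]{KNT} or
\cite[Theorem 3.1]{KLT}; compare also \cite{AC02}.

\begin{theorem}\label{th1}
Let $f\in\Gamma_0(\X)$ and $\Sf\ne\emptyset$. Then
\begin{itemize}
\item[\rm(i)] $\displaystyle\Er(f)=\inf_{f(x)>0}\,(-m_f(x))$;
\item[\rm(ii)] $\displaystyle\Er(f,\bar x)
=\liminf_{x\to\bar x,\ f(x)>0}(-m_f(x))$ for each $\bar x\in\bdry(\Sf)$;
\item[\rm(iii)] $\Er(f)\ge\inf\{|m_f(p)|: p\in\bdry(\Sf),\ f(p)=0\}$.
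\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{chord} gives ``$\le$'' in (i) and (ii). For the three lower
bounds, fix $\eta>0$ and $x$ with $0<f(x)<+\infty$, and put
\[
\kappa:=\frac{f(x)}{\dist(x,\Sf)},\qquad
\varphi:=f+(\kappa+2\eta)\|\cdot-x\|.
\]
By Lemma \ref{chord}, every chord from a point $v\in\Sf$ to $x$ has slope
at most $\kappa$. So for $v\in\Sf$ and $w$ in the segment $[v,x]$,
convexity gives
\begin{equation}\label{towards}
f(w)\le f(v)+\kappa\|w-v\|,\qquad\text{hence}\qquad
\varphi(w)\le\varphi(v)-2\eta\|w-v\|.
\end{equation}
Taking $w=x$ shows that $\varphi>0$ on $\Sf$, and clearly $\varphi>0$
elsewhere. We may therefore apply Lemma \ref{ekeland} with $C=\X$ or
$C=\Sf$. In either case, \eqref{ek} and the triangle inequality give
\begin{equation}\label{slope}
f(y)\ge f(v)-(\kappa+3\eta)\|y-v\|\qquad\forall y\in C,
\end{equation}
while \eqref{ek} and \eqref{towards} give
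\begin{equation}\label{exit}
v\in\Sf\ \Longrightarrow\ (v,x]\cap C=\emptyset.
\end{equation}

\emph{Take $C=\X$}, with $r:=(\kappa+2\eta)\dist(x,\Sf)>\varphi(x)$. Then
$f(v)>0$ by \eqref{exit}, and $-m_f(v)\le\kappa+3\eta$ by \eqref{slope}.
As $x$ and $\eta$ are arbitrary, (i) follows. Moreover, $\varphi(v)<r$
and $f(v)>0$ give $\|v-x\|<\dist(x,\Sf)\le\|x-\bar x\|$. Thus
$v\to\bar x$ as $x\to\bar x$, and (ii) follows.

\emph{Take $C=\Sf$}. Then $v\in\bdry(\Sf)$ by \eqref{exit}. Also
$f(v)=0$, since otherwise \eqref{towards} would put points of $(v,x]$ in
$\Sf$. The inequality in \eqref{slope} is now trivial for $y\notin\Sf$,
so it holds on all of $\X$. Therefore
\[
-(\kappa+3\eta)\le m_f(v)\le\frac{f(x)}{\|x-v\|}\le\kappa,
\]
and (iii) follows.
\end{proof}

The local results do not use Theorem \ref{th1}. We start with a lower
estimate, which contains \cite[Corollary 3.1]{WTY}.

\begin{proposition}\label{local}
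If $f\in\Gamma_0(\X)$ and $\bar x\in\Sf$, then
$\Er(f,\bar x)\ge|m_f(\bar x)|$.
\end{proposition}

\begin{proof}
For $0<f(x)<+\infty$ and $y\ne x$ we have
\[
\frac{f(x)}{\dist(x,\Sf)}\ge\frac{-f(y)}{\|x-y\|},
\]
by Lemma \ref{chord} if $y\in\Sf$ and trivially otherwise. Let
$x\to\bar x$. If $f(\bar x)<0$, the choice $y=\bar x$ gives
$\Er(f,\bar x)=+\infty$. If $f(\bar x)=0$, the supremum over $y\ne\bar x$
gives $\Er(f,\bar x)\ge-m_f(\bar x)$. There remains the case
$f(\bar x)=0$, $m_f(\bar x)>0$, in which
$f(x)\ge m_f(\bar x)\|x-\bar x\|\ge m_f(\bar x)\dist(x,\Sf)$.
\end{proof}

The next lemma supplies all the necessity statements. Perturbation by a
norming functional is the device of \cite{KLT,WTY23,WTY}, and the case
$z\ne a$ is argued as in the proof of \cite[Theorem 3.4]{WTY}. The
simplification lies in the case $z=a$, where those papers use Ekeland's
principle.

\begin{lemma}\label{tilt}
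Let $f\in\Gamma_0(\X)$, $\delta>0$ and $a,z\in\dom(f)$ satisfy
\[
f(a)=0,\qquad f(z)\ge-\delta\|z-a\|,\qquad|m_f(z)|<\delta.
\]
Then there is $u^*\in\Bs$ such that
$g:=f+3\delta\langle u^*,\cdot-a\rangle$ has $\Er(g)\le8\delta$. If
$z=a$, then also $\Er(g,a)\le8\delta$.
\end{lemma}

\begin{proof}
Suppose $z=a$. By \eqref{m}, $f\ge-\delta\|\cdot-a\|$, and there is a
unit vector $h$ with $f(a+th)<\delta t$ for all small $t>0$. Choose
$u^*\in\Bs$ with $\langle u^*,h\rangle=1$. If $\|y-(a+th)\|<t/2$, then
\[
g(y)\ge-\delta\|y-a\|+3\delta\langle u^*,y-a\rangle
>-\tfrac32\delta t+\tfrac32\delta t=0.
\]
Thus $\dist(a+th,\Sg)\ge t/2$ and $0<g(a+th)<4\delta t$ for all small
$t>0$. Both moduli are therefore at most $8\delta$.

Suppose $z\ne a$, and choose $u^*\in\Bs$ with
$\langle u^*,z-a\rangle=\|z-a\|$. Then $g(z)>0=g(a)$, so Lemma
\ref{chord} and \eqref{m} give
$\Er(g)\le-m_g(z)\le-m_f(z)+3\delta<4\delta$.
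\end{proof}

We use the local perturbations of \cite[Definition 3.1]{WTY}, which
originate in \cite{KNT}.

\begin{definition}
Let $\bar x\in\dom(f)$ and $\varepsilon\ge0$. The class
$\Ptb(f,\bar x,\varepsilon)$ consists of the functions $g$, finite at
$\bar x$, for which
\[
\limsup_{x\to\bar x}
\frac{|(f(x)-g(x))-(f(\bar x)-g(\bar x))|}{\|x-\bar x\|}\le\varepsilon.
\]
Points at which both functions are infinite are disregarded.
\end{definition}

Let $f,g\in\Gamma_0(\X)$ with $g\in\Ptb(f,\bar x,\varepsilon)$. Comparing
difference quotients gives
$d^+f(\bar x,h)-\varepsilon\le d^+g(\bar x,h)\le d^+f(\bar x,h)+\varepsilon$
for every unit vector $h$. Hence
\begin{equation}\label{pert}
|m_g(\bar x)|\ge|m_f(\bar x)|-\varepsilon.
\end{equation}
If $\Lip(f-g)\le\varepsilon$, this holds at every point of $\dom(f)$.

\begin{theorem}\label{th2}
For $f\in\Gamma_0(\X)$ and $\bar x\in f^{-1}(0)$, the following are
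equivalent:
\begin{itemize}
\item[\rm(i)] $m_f(\bar x)\ne0$;
\item[\rm(ii)] for some $c,\varepsilon>0$, every
$g\in\Gamma_0(\X)\cap\Ptb(f,\bar x,\varepsilon)$ with $\bar x\in\Sg$
satisfies $\Er(g,\bar x)\ge c$;
\item[\rm(iii)] for some $c,\varepsilon>0$, every
$g=f+\varepsilon\langle u^*,\cdot-\bar x\rangle$ with $u^*\in\Bs$
satisfies $\Er(g,\bar x)\ge c$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Choose $c,\varepsilon>0$ with
$c+\varepsilon\le|m_f(\bar x)|$. Proposition \ref{local} and \eqref{pert}
give $\Er(g,\bar x)\ge|m_g(\bar x)|\ge c$.

(ii)$\Rightarrow$(iii): The functions in (iii) are among those in (ii).

(iii)$\Rightarrow$(i): Choose $\delta>0$ with $3\delta<\varepsilon$ and
$8\delta<c$. If $|m_f(\bar x)|<\delta$, then Lemma \ref{tilt} with
$z=a=\bar x$ contradicts (iii), because
$(3\delta/\varepsilon)u^*\in\Bs$.
\end{proof}

We turn to global error bounds. The relevant condition on the boundary,
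for a number $\tau>0$, is
\begin{equation}\label{B}
|m_f(a)|\ge\tau\qquad\forall a\in\bdry(\Sf).
\end{equation}

\begin{theorem}\label{th3}
Let $f\in\Gamma_0(\X)$ satisfy $\Sf\ne\emptyset$ and
$\bdry(\Sf)\subseteq f^{-1}(0)$. The validity of \eqref{B} for some
$\tau>0$ is sufficient for {\rm(i)} and necessary for {\rm(ii)} below:
\begin{itemize}
\item[\rm(i)] for some $c,\varepsilon>0$, one has $\Er(g)\ge c$ whenever
$g\in\Gamma_0(\X)$, $\Sf\subseteq\Sg$ and $\Lip(f-g)<\varepsilon$;
\item[\rm(ii)] for some $c,\varepsilon>0$, one has $\Er(g)\ge c$ whenever
$g\in\Gamma_0(\X)$ and
\begin{equation}\label{G}
\bdry(\Sf)\cap g^{-1}(0)\ne\emptyset,\qquad\Lip(f-g)<\varepsilon.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Theorem \ref{th1}(iii) gives $\Er(f)\ge\tau$. Put
$c=\varepsilon:=\tau/2$, let $g$ be as in (i), and let $0<g(x)<+\infty$.
Then $0<f(x)<+\infty$, and Lemma \ref{chord}, used for $g$ and for $f$,
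gives
\[
\frac{g(x)}{\dist(x,\Sg)}\ge\sup_{y\in\Sf}\frac{g(x)-g(y)}{\|x-y\|}
\ge\frac{f(x)}{\dist(x,\Sf)}-\varepsilon\ge c.
\]

\emph{Necessity.} Choose $\delta>0$ with $3\delta<\varepsilon$ and
$8\delta<c$. By (ii) and Lemma \ref{tilt} with $z=a$, no
$a\in\bdry(\Sf)$ has $|m_f(a)|<\delta$.
\end{proof}

\begin{remark}\label{gap}
The assumption $\Sf\ne\emptyset$ is tacit in \cite[Theorem 3.3]{WTY}.
Without it \eqref{B} is vacuous, while (i) fails for $f\equiv1$.

The proof given there deduces $\Er(f)\ge\tau$ from the local error bound
at a $(1+\nu)$-nearest point $x_\nu$ to $x$. It applies that bound at
$\lambda x_\nu+(1-\lambda)x$ and lets $\nu\to0$. However, $\lambda$
depends on $\nu$, and the limit requires $\nu/(1-\lambda)\to0$, which is
not ensured. Example \ref{incomplete} shows that this passage from local
to global bounds must use completeness.
\end{remark}

Now comes the global criterion. Statements (i)--(iii) are those of
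\cite[Theorem 3.4]{WTY}. Statement (iv) rewrites (i) without sequences;
similar conditions occur in the proof of that theorem and in
\cite[Section 3]{KLT}.

\begin{theorem}\label{th4}
For $f\in\Gamma_0(\X)$ with $\bdry(\Sf)\subseteq f^{-1}(0)$, the
following are equivalent:
\begin{itemize}
\item[\rm(i)] for some $\tau>0$, condition \eqref{B} holds, and every
sequence $\{(z_k,x_k)\}$ in $\inte(\Sf)\times\bdry(\Sf)$ satisfies
\begin{equation}\label{A}
\lim_{k\to\infty}\frac{f(z_k)-f(x_k)}{\|z_k-x_k\|}=0
\quad\Longrightarrow\quad\liminf_{k\to\infty}|m_f(z_k)|\ge\tau;
\end{equation}
\item[\rm(ii)] for some $c,\varepsilon>0$, every $g\in\Gamma_0(\X)$ with
\eqref{G} satisfies $\Er(g)\ge c$;
\item[\rm(iii)] for some $c,\varepsilon>0$, every
$g=f+\varepsilon\langle u^*,\cdot-a\rangle$ with
$(a,u^*)\in\bdry(\Sf)\times\Bs$ satisfies $\Er(g)\ge c$;
\item[\rm(iv)] for some $\delta>0$, one has $|m_f(z)|\ge\delta$ whenever
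$(z,a)\in\Sf\times\bdry(\Sf)$ and $f(z)\ge-\delta\|z-a\|$.
\end{itemize}
\end{theorem}

\begin{proof}
(iv)$\Rightarrow$(i): Put $\tau:=\delta$. The choice $z=a$ gives
\eqref{B}. If the limit in \eqref{A} is zero, then (iv) applies to
$(z_k,x_k)$ for all large $k$.

(i)$\Rightarrow$(iv): Otherwise there are
$(z_k,x_k)\in\Sf\times\bdry(\Sf)$ with $|m_f(z_k)|<1/k$ and
$-\|z_k-x_k\|/k\le f(z_k)\le0=f(x_k)$. By \eqref{B}, $z_k\in\inte(\Sf)$
for large $k$, and this contradicts \eqref{A}.

(iv)$\Rightarrow$(ii): Put $c=\varepsilon:=\delta/2$. Let $g$ satisfy
\eqref{G}, and take $a\in\bdry(\Sf)$ with $g(a)=0=f(a)$. Let
$0<g(x)<+\infty$. If $x\in\Sf$, then $|m_f(x)|\ge\delta$ by (iv), since
$f(x)\ge g(x)-\varepsilon\|x-a\|\ge-\delta\|x-a\|$. If $x\notin\Sf$, then
$|m_f(x)|\ge\Er(f)\ge\delta$ by Lemma \ref{chord}, Theorem
\ref{th1}(iii) and \eqref{B} with $\tau=\delta$. In both cases
\eqref{pert} gives $|m_g(x)|\ge c$. Since $g(a)<g(x)$, we have
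$m_g(x)<0$, and Theorem \ref{th1}(i) yields $\Er(g)\ge c$.

(ii)$\Rightarrow$(iii): Halve $\varepsilon$.

(iii)$\Rightarrow$(iv): Choose $\delta>0$ with $3\delta<\varepsilon$ and
$8\delta<c$. By Lemma \ref{tilt}, a pair $(z,a)$ violating (iv) would
give a function violating (iii).
\end{proof}

\begin{remark}
Lemma \ref{chord}, Proposition \ref{local} and Lemma \ref{tilt} do not
use completeness. Hence Theorem \ref{th2}, the necessity in Theorem
\ref{th3}, and the implications
(ii)$\Rightarrow$(iii)$\Rightarrow$(i) of Theorem \ref{th4} hold in
every normed space.
\end{remark}

\section{Application to Hoffman's Constants, and Two Examples}

Consider a consistent system $\langle a^*(t),x\rangle\le b(t)$, $t\in T$,
with $T$ a nonempty compact metric space and with $a^*:T\to\X^*$ and
$b:T\to\R$ continuous. Its Hoffman constant is $\Er(f)$, where
\[
f(x):=\max_{t\in T}\big(\langle a^*(t),x\rangle-b(t)\big).
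\]
Let $(\tilde x,u^*)\in\bdry(\Sf)\times\Bs$. Replacing the data by
$a^*(t)+\varepsilon u^*$ and
$b(t)+\varepsilon\langle u^*,\tilde x\rangle$ replaces $f$ by
$f+\varepsilon\langle u^*,\cdot-\tilde x\rangle$. Since $f$ is
continuous, Theorem \ref{th4} applies. The perturbed Hoffman constants
are thus bounded away from zero for some $\varepsilon>0$ exactly when
\eqref{B} and \eqref{A} hold for some $\tau>0$.

According to \cite[Theorem 4.1]{WTY}, it would suffice that the numbers
\begin{equation}\label{active}
\Big|\inf_{\|h\|=1}\max_{t\in J}\langle a^*(t),h\rangle\Big|
\end{equation}
be bounded away from zero as $J$ runs over the sets of active indices at
the zeros of $f$. This is not so.

\begin{example}
In the Euclidean plane take the system $x_1\le1$, $-x_1\le1$, so that
$f(x)=|x_1|-1$. At each zero of $f$ exactly one constraint is active, and
\eqref{active} equals $1$. For every $\varepsilon>0$, the admissible
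perturbations at $\tilde x=(1,0)$ include $g(x)=|x_1|-1+sx_2$ for all
$s\in(0,\varepsilon]$. Here $\Sg\subseteq\{x_2\le1/s\}$ and $g(0,2/s)=1$,
so $\Er(g)\le s$. The Hoffman constants therefore have infimum zero.
Condition \eqref{A} fails for $z_k=(0,k)$ and $x_k=(1,0)$.
\end{example}

A variant of this example shows that completeness cannot be dropped from
the places where we used it.

\begin{example}\label{incomplete}
Let $Y\subset\ell_2$ be the subspace of finitely supported sequences, and
fix $e\in\ell_2\setminus Y$. On the incomplete space $Y\times\R$, with
norm $(\|u\|^2+t^2)^{1/2}$, put
\[
f(u,t):=\|u-e\|-1,\qquad g_s(u,t):=f(u,t)+st\qquad(0<s<1).
\]
Chords from $(u,t)$ to $(u',t)$, with $u'\in Y$ tending to $e$, show that
$m_f\le-1$ and $m_{g_s}\le-1$ everywhere. Choose $u_0\in Y$ with
$\|u_0-e\|=1$; then $(u_0,0)\in\bdry(\Sf)$. Since
$\mathbf{S}_{g_s}\subseteq\{t\le1/s\}$ and $g_s(u_0,t)=st$, letting
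$t\to+\infty$ gives $\Er(g_s)\le s$. Thus parts (i) and (iii) of Theorem
\ref{th1} fail for $g_s$, although all its local moduli are at least $1$
by Proposition \ref{local}. Likewise, $f$ satisfies (i) but not (iii) of
Theorem \ref{th4}.
\end{example}

\end{document}
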